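# LOCAL AVERAGING IN AN UNKNOWN NORM: GREEDY SLAB APPROXIMATION AND DISTRIBUTION-FREE MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

Suppose that predictors in $\mathbf R^d$ lie in $M$ unit balls of an unknown norm, and that the regression function of a bounded response is nearly constant on each ball enlarged by a factor $\lambda\ge1$. Let $k$ be the largest odd integer not exceeding $\lambda$. Up to logarithms, $dM^{1+1/k}$ observations suffice for small integrated squared error under every predictor distribution. This number is also necessary when $\lambda$ is fixed and $d\ge C_\lambda M\log(Md)$. If the balls use $T$ different unknown norms, $\lambda$ is of order $\log M$ and $d$ exceeds a power of $\log M$, the answer is $dMT$ up to logarithms. The upper bounds come from a greedy replacement of norms by slabs. For log-concave predictors we also show that slow variation on norm balls, one of which has substantial probability, forces a short ridge approximation.

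## 1. Introduction.

A local method of regression or classification predicts the response at $x$ from the observations close to $x$. Its success depends on what "close" means. Jones [17], starting from the local learning algorithms of [5], points out that Euclidean neighborhoods in high dimensions are usually empty. He proposes to measure closeness through a few one-dimensional projections, selected greedily, so that a neighborhood is an intersection of slabs.

This raises a basic question. Suppose that *some* norm would make local averaging work, but we do not know which. Can a few slabs replace it, and how many observations does our ignorance cost? Estimating the norm is hopeless, since approximating a unit ball in $\mathbf R^d$ within a constant factor may take exponentially many slabs.

We answer the question for arbitrary predictor distributions, with error averaged over a random query point. Let $M$ unit balls cover the predictors, and let the regression function be nearly constant on their $\lambda$-fold enlargements. If the norm is known and $\lambda\ge3$, about $M$ observations suffice. If it is unknown, $\lambda$ is fixed and $d\ge C_\lambda M\log(Md)$, the necessary and sufficient number is as follows, up to logarithms (Theorems 1 and 2).

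| Enlargement | $1\le\lambda<3$ | $3\le\lambda<5$ | $5\le\lambda<7$ | $k\le\lambda<k+2$, $k$ odd |
|---|---|---|---|---|
| Sample size | $dM^2$ | $dM^{4/3}$ | $dM^{6/5}$ | $dM^{1+1/k}$ |

The upper bounds hold in every dimension and are attained by one estimator, which knows none of the parameters. For Lipschitz regression this estimator, given $n$ observations, matches up to logarithms the covering number bound for local averaging with $n/d$ observations in the best of all norms. We also determine the price of letting the norm vary with location.

Section 2 reviews earlier results and Section 3 describes the model. Sections 4 and 5 contain the upper and lower bounds. Section 6 returns to ridge expansions, for log-concave predictors.

## 2. Previous work on known and learned distances.

EXAMPLE 1. Let $|f(x)-f(x')|\le\|x-x'\|^\beta$ with $0<\beta\le1$, and let $M(h)$ balls of radius $h$ cover the support of the predictor. Local averaging in the *given* norm, with the best bandwidth, has mean squared error of order at most
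$$\inf_h\{h^{2\beta}+M(h)/n\}.\tag{1}$$
See [10], [12] and [20] for results of this kind.

Learning the distance has a long history, in both global and location-dependent forms [13], [26]. The finite-sample results of [21] and [24] concern Mahalanobis distances, which have only $O(d^2)$ parameters. Consistency of nearest neighbor rules over families of norms is studied in [14], and general norms are parametrized by networks in [23]. For Gaussian predictors, [8] shows that any norm is approximated in probability by one depending on a dimension-free number of projections. We know of no earlier distribution-free bound that covers all norms and is nearly linear in both $d$ and $M$.

EXAMPLE 2. Each of $M$ unit balls carries a label $\pm1$, and centers with different labels are more than $2\lambda$ apart.

One separating hyperplane for each pair of balls gives a sample size of order $dM^2$, up to logarithms. This argument applies to arbitrary disjoint convex sets and should be regarded as known; see [1]. The closest model to ours is that of [6], where each cluster has a margin in its own unknown seminorm and is recovered by active queries. What is new here is the gain from sharing a norm, and its exact size.

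## 3. A covering condition and its motivation.

We observe $n\ge2$ independent copies of $(X,Y)$, where $X\in\mathbf R^d$ has law $P$ and $|Y|\le1$. Let $f:\mathbf R^d\to[-1,1]$ be a version of $E(Y\mid X=x)$. We write $|\cdot|$ for Euclidean length and $\|\cdot\|_P$ for the $L_2(P)$ norm. The letters $c,C$ denote positive absolute constants, and $c_\lambda,C_\lambda$ depend only on $\lambda$.

A *shape* is the closed unit ball of a norm on $\mathbf R^d$. A *slab* is a set $\{x:|a\cdot x|\le1\}$.

Fix $M\ge2$, $1\le T\le M$, $\lambda\ge1$ and $\omega,\delta\in[0,1]$. We assume that there are shapes $K_1,\dots,K_T$ and, for $i\le M$, centers $z_i$, types $\tau(i)\le T$ and values $c_i\in[-1,1]$ such that
$$P\Big(\bigcup_i(z_i+K_{\tau(i)})\Big)\ge1-\delta,\qquad |f-c_i|\le\omega\ \text{ on all of }\ z_i+\lambda K_{\tau(i)}.\tag{2}$$
Thus $T=1$ is a single global distance, while $T=M$ gives each neighborhood its own. Let
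$$\mathscr R_n=\inf_{\hat f}\,\sup\,E\|\hat f-f\|_P^2,$$
where the supremum is over all laws satisfying (2). Throughout, except in Lemma 1, $k$ is the largest odd integer not exceeding $\lambda$.

To see why few slabs might suffice, consider Example 2. A functional of dual norm at most one maps *every* ball into an interval of length 2. It therefore separates any two balls whose centers it places more than 2 apart. A functional chosen for one pair can be reused for others, because the balls share a shape.

If we keep adding the norming functional of an arbitrary unseparated pair, the chosen pairs form a graph with no cycle of length at most $k+1$. This is the spanner argument of [2], and it gives the exponent $1+2/(k+1)$. To reach the correct exponent we choose instead the functional that separates the most remaining pairs. The analysis counts walks, in the spirit of the extremal theory of theta graphs [7], [9].

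## 4. The greedy slab algorithm and the convergence of the estimator.

Fix a norm $\|\cdot\|$ and points $z_1,\dots,z_m$, colored red and blue. A vector $a$ of dual norm at most one *separates* the pair $\{u,v\}$ if $|a\cdot(z_u-z_v)|>2$. The algorithm starts with all red–blue pairs. At each step it selects a vector separating as many remaining pairs as possible, and removes those pairs.

LEMMA 1. *Let $k$ be odd, and suppose that $\|z_u-z_v\|>2k$ whenever $u$ and $v$ have different colors. For any nonempty set $\mathcal E$ of red–blue pairs, some vector separates at least*
$$\frac{|\mathcal E|}{m(k+4m^{1/k})}$$
*of them. Hence the algorithm stops within $3m(k+4m^{1/k})\log m$ steps.*

PROOF. Let $S$ be the largest number of pairs of $\mathcal E$ separated by one vector. Regard $\mathcal E$ as a bipartite graph, and repeatedly delete vertices of degree less than $D=|\mathcal E|/m$. Fewer than $|\mathcal E|$ edges are deleted, so a nonempty graph of minimum degree at least $D$ remains. We work in this graph. We must show that $D\le S(k+4m^{1/k})$, and may assume $D>kS$.

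Call a walk $v_0,\dots,v_\ell$ with $\ell\le k$ *good* if $\|z_{v_i}-z_{v_j}\|>2(k-1)$ whenever $i<j$ and $v_i,v_j$ have the same color. Subwalks of good walks are good. The endpoints of a good walk of length $\ell\ge1$ are more than $2\ell$ apart. For odd $\ell$ this follows from the hypothesis, and for even $\ell$ from $\ell\le k-1$.

First we show that good walks are plentiful. Let $v_0,\dots,v_\ell$ be good, with $\ell<k$. A neighbor $v$ of $v_\ell$ fails to extend it only if $\|z_v-z_{v_i}\|\le2(k-1)$ for some $v_i$ whose color differs from that of $v_\ell$. For each such $i$, choose $a_i$ of dual norm one with $a_i\cdot(z_{v_i}-z_{v_\ell})>2k$. If $v$ fails because of $v_i$, then
$$a_i\cdot(z_v-z_{v_\ell})>2k-2(k-1)=2.$$
So each $i$ excludes at most $S$ neighbors. It follows that at least $(D-kS)^k$ good walks of length $k$ start at any vertex.

Next we show that few good walks have the same ends. Let $W_\ell$ be the largest number of good walks of length $\ell$ with a prescribed first and last vertex, so that $W_0=1$. Suppose there is such a walk from $u$ to $v$, with $\ell\ge1$. Choose $a$ of dual norm one with $a\cdot(z_v-z_u)>2\ell$. Every walk of length $\ell$ from $u$ to $v$ has a step along which $a\cdot z$ increases by more than 2. At most $S$ oriented edges have this property. Splitting the walk at that step gives
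$$W_\ell\le S\sum_{i+j=\ell-1}W_iW_j .$$
This is the Catalan recursion, so $W_\ell\le(4S)^\ell$.

The two counts give $(D-kS)^k\le m(4S)^k$, as required. Finally, fewer than $m^2\exp\{-N/(m(k+4m^{1/k}))\}$ pairs remain after $N$ steps, which gives the last assertion. □

LEMMA 2. *Under (2) there are sets $Q_t\supset K_t$, each an intersection of slabs, which use at most $CTM^{1+1/k}\log^3M$ slabs in total and satisfy*
$$(z_i+Q_{\tau(i)})\cap(z_j+Q_{\tau(j)})=\emptyset\qquad\text{whenever }|c_i-c_j|>4\omega .$$

PROOF. We first reduce to two colors. Put $b_i=\lfloor c_i/(2\omega)\rfloor$. If $\omega=0$, let $b_i$ be twice the rank of $c_i$ among the distinct values. In both cases
$$|c_i-c_j|>4\omega\ \Longrightarrow\ |b_i-b_j|\ge2\ \Longrightarrow\ |c_i-c_j|>2\omega .$$
By (2), the last inequality makes the two enlarged balls disjoint.

For each $r\in\{0,1,2\}$, discard the indices with $b_i\equiv r+2\pmod 3$ and group the others by $\lfloor(b_i-r)/3\rfloor$. Two retained indices lie in different groups exactly when $|b_i-b_j|\ge2$. Every pair is retained for some $r$. Number the nonempty groups in binary, and color the retained indices by one digit at a time. This gives at most $3\lceil\log_2M\rceil$ partial colorings. In each, enlarged balls of different colors are disjoint. Every pair with $|c_i-c_j|>4\omega$ is red–blue in at least one of them.

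Fix a coloring and an ordered pair of types $(t,t')$. Consider the red indices of type $t$ and the blue indices of type $t'$, in the norm with unit ball $(K_t+K_{t'})/2$. Disjointness means $z_i-z_j\notin\lambda(K_t+K_{t'})$, so red and blue centers are more than $2\lambda$ apart. Run the greedy algorithm on these centers.

For each selected $a$, put $h_t=\max_{x\in K_t}a\cdot x$ and define $h_{t'}$ likewise. Then $h_t+h_{t'}\le2$. Assign the slab $\{|a\cdot x|\le h_t\}$ to type $t$ and the slab $\{|a\cdot x|\le h_{t'}\}$ to type $t'$. Let $Q_t$ be the intersection of all slabs assigned to $t$ in all runs, or $\mathbf R^d$ if there are none. If a run separates $\{i,j\}$, the sets $z_i+Q_{\tau(i)}$ and $z_j+Q_{\tau(j)}$ are disjoint.

It remains to count. Lemma 1 applies with any odd $k'\le k$. Take $k'=k$ if $k\le\log M+2$, and otherwise take $k'\in[\log M,\log M+2]$. A run on $m$ indices then has at most $CmM^{1/k}\log^2M$ steps. For each coloring, an index takes part in at most $T$ runs. Summing gives the bound. □

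We now define the estimator. A member $g$ of the class $\mathcal F_s$ is specified by $s$ centers $z_i$, by $s$ values in $\{j/n:|j|\le n\}$ and by $s$ slabs. Each center and each slab has a type in $\{1,\dots,s\}$. Let $Q_t$ be the intersection of the slabs of type $t$. Then $g(x)$ is the value of the first $i$ with $x\in z_i+Q_{\tau(i)}$, and $g(x)=0$ if there is no such $i$. Let $\hat f$ minimize
$$\frac1n\sum_{j=1}^n(Y_j-g(X_j))^2+\frac{C_*sd\log n}{n}\tag{3}$$
over $1\le s\le n$ and $g\in\mathcal F_s$, where $C_*$ is a sufficiently large absolute constant.

THEOREM 1. *For every $d$ and every law satisfying (2),*
$$E\|\hat f-f\|_P^2\le C\Big(\omega^2+\delta+\frac{d\,T\,M^{1+1/k}\log^4n}{n}\Big).$$

PROOF. We use two standard results.

First, $p$ real polynomials of degree at most 2 in $q$ variables have at most $(Cp)^q$ sign vectors [25]. Zero signs are included by shifting each polynomial slightly in both directions.

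Second, suppose that $|Y|\le1$ and that classes $\mathcal F_s$ of $[-1,1]$-valued functions have at most $\Gamma_s$ restrictions to any $n$ points. If $\mathrm{pen}(s)\ge C(\log\Gamma_s+s)/n$, then penalized least squares satisfies
$$E\|\hat f-f\|_P^2\le2\inf_s\Big\{\mathrm{pen}(s)+\inf_{g\in\mathcal F_s}\|g-f\|_P^2\Big\}+C/n\tag{4}$$
([12], Theorem 12.1).

Once types and values are fixed, the restriction of $g\in\mathcal F_s$ to $x_1,\dots,x_n$ is determined by the signs of $a_l\cdot(x_j-z_i)\pm1$, where the $a_l$ define the slabs. These are $2ns^2$ polynomials of degree at most 2 in $2sd$ variables. Hence
$$\Gamma_s\le s^{2s}(2n+1)^s(Cns^2)^{2sd},$$
and $\log\Gamma_s\le Csd\log n$ for $s\le n$. So (4) applies to (3).

Build $g$ from the sets of Lemma 2 and the rounded values $c_i$. By repeating centers and adding trivial slabs, we may take $g\in\mathcal F_s$ with $s\le CTM^{1+1/k}\log^3M$. If $M>n$ or $s>n$, the asserted bound is trivial, because the loss is at most 4.

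Otherwise, let $x\in z_j+K_{\tau(j)}$. The first $i$ with $x\in z_i+Q_{\tau(i)}$ satisfies $|c_i-c_j|\le4\omega$, by Lemma 2. Thus $|g(x)-f(x)|\le5\omega+1/n$, and
$$\|g-f\|_P^2\le(5\omega+1/n)^2+4\delta.$$
Substitution in (4) completes the proof. □

EXAMPLE 1 (Cont.). Take $T=1$, an odd $\lambda\in[\log n,\log n+2]$ and $\omega=\min\{1,(\lambda h)^\beta\}$. Then $M^{1/k}\le e$ for $M\le n$. So, simultaneously for every norm and exponent for which the Hölder condition holds,
$$E\|\hat f-f\|_P^2\le C\log^4n\ \inf_h\{h^{2\beta}+d\,M(h)/n\}.$$
Apart from logarithms, this is (1) with $n$ replaced by $n/d$. If $M(h)\le Ch^{-m}$ for $h\le1$, the rate is $(d/n)^{2\beta/(2\beta+m)}\log^4n$.

## 5. Lower bounds.

We construct many points which, for most labelings, are consistent with (2) for suitable norms. The construction is made in a large auxiliary space and then projected at random, as in [15].

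Take a bipartite graph with at most $M$ red and blue vertices, each having a type in $\{1,\dots,T\}$. Let $\mathcal E$ be its edge set, let $J\ge1$ be an integer and let $\theta\in\{1/2,1\}$. Choose orthonormal vectors $e_v$, one for each vertex, and $e_{\varepsilon l}$, one for each $\varepsilon\in\mathcal E$ and $l\le J$. On the edge $\varepsilon=\{u,v\}$ place the points
$$x_{\varepsilon l}=\theta(e_u+e_v)+e_{\varepsilon l},\qquad l\le J .$$
There are $n_0=J|\mathcal E|$ points.

A *labeling* assigns each point to one endpoint $w$ of its edge. The label of the point is $+1$ if $w$ is red and $-1$ if $w$ is blue. Its *offset* is $x_{\varepsilon l}-e_w$, and the offset has the type of $w$.

LEMMA 3. *Let $0<\eta<1$. Suppose that for each labeling, each red vertex $\alpha$ and each blue vertex $\beta$, there is a vector $\phi=\phi_{\alpha\beta}$ with*
$$|\phi|^2\le B,\qquad \phi\cdot(e_\beta-e_\alpha)>2\lambda+\eta,\qquad|\phi\cdot y|\le1-\eta\tag{5}$$
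*for every offset $y$ having the type of $\alpha$ or of $\beta$. If $d\ge16B\eta^{-2}\log(128M^2n_0)$, then $\mathscr R_n\ge\frac18\min\{1,n_0/n\}$.*

PROOF. Let $A$ map the auxiliary space to $\mathbf R^d$ and have independent $N(0,1/d)$ entries. The chi-square tail bound and polarization give, for $0<\xi<1$,
$$\Pr\{|A\phi\cdot Ay-\phi\cdot y|>\xi|\phi||y|\}\le4e^{-d\xi^2/8}.$$
Offsets and the vectors $e_\beta-e_\alpha$ have squared length at most 2, so we take $\xi=\eta/\sqrt{2B}$. For a fixed labeling, (5) involves at most $2M^2n_0$ inner products. With probability at least $15/16$, all of them are preserved to within $\eta$. Call the labeling *admissible* for $A$ when this happens.

By Fubini's theorem we can fix $A$ so that at least $15/16$ of all labelings are admissible. We can also require that the images of the points and of the $e_v$ be distinct, since this holds almost surely.

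For an admissible labeling, use the centers $Ae_v$ and the shapes
$$K_t=\{x:\ |x|\le R,\ |A\phi_{\alpha\beta}\cdot x|\le1\text{ whenever }\alpha\text{ or }\beta\text{ has type }t\},$$
with $R$ large. Each projected point lies in the ball of its assigned vertex. The enlarged balls of a red $\alpha$ and a blue $\beta$ are disjoint, since a common point would give $A\phi_{\alpha\beta}\cdot(Ae_\beta-Ae_\alpha)\le2\lambda$. Put $f=1$ on the enlarged red balls and $f=-1$ elsewhere, and let $Y=f(X)$.

Let $P$ spread mass $\rho=\min\{1,n_0/(2n)\}$ evenly over the projected points and put the rest at one fixed red center. Then (2) holds with $\omega=\delta=0$, and hence for all $\omega,\delta$.

We may assume that the estimator takes values in $[-1,1]$. Draw the labeling uniformly from all labelings. Each point is absent from the sample with probability at least $1/2$, and its label is then an independent fair sign. So the average risk is at least $\rho/2$ on these points. Inadmissible labelings contribute at most $4\rho/16$. Some admissible labeling therefore has risk at least $\rho/4$. □

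THEOREM 2. (a) *If $T=1$ and $d\ge C_\lambda M\log(Md)$, then*
$$\mathscr R_n\ge c_\lambda\min\Big\{1,\ \omega^2+\delta+\frac{d\,M^{1+1/k}}{n\log^2(Md)}\Big\}.$$
(b) *If $1\le T\le M$ and $d\ge C\lambda^2\log(Md)$, then*
$$\mathscr R_n\ge c\min\Big\{1,\ \omega^2+\delta+\frac{d\,T\,M}{n\lambda^2\log(Md)}\Big\}.$$

PROOF. Independent values $\pm\omega$ at $2n$ equally likely points in one ball show that $\mathscr R_n\ge\omega^2/2$. Independent signs at $2n$ points of total mass $\delta$, outside the enlarged balls, show that $\mathscr R_n\ge\delta/2$. It remains to obtain the last term in each bound.

(a) Let $m=\lfloor M/2\rfloor$. Join each of $m$ red vertices to each of $m$ blue vertices independently, with probability $m^{1/k-1}$. For a red $\alpha$ and a blue $\beta$, the expected number of connecting paths of odd length $\ell\le k$ is at most $m^{\ell/k-1}\le1$.

Put $r=\lceil6k+2\log_2M\rceil$. The probability that $\alpha$ and $\beta$ are joined by $r$ edge-disjoint paths of length at most $k$ is then at most
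$$k^r/r!\le2^{-r}\le1/(64M^2).$$
The number of edges is binomial, and is at least $\lfloor m^{1+1/k}\rfloor$ with probability at least $1/2$. So we may fix a graph with $|\mathcal E|\ge cM^{1+1/k}$ in which no red–blue pair has $r$ such paths.

Take $\theta=1/2$, and fix a labeling and a pair $\alpha,\beta$. Let $\mathcal D$ be the set of edges in a maximal family of edge-disjoint paths of length at most $k$ from $\alpha$ to $\beta$. Then $|\mathcal D|\le kr$, and every such path meets $\mathcal D$.

Let $\psi(v)$ be the distance from $\alpha$ to $v$ after $\mathcal D$ is deleted, truncated at $k+2$. Paths from $\alpha$ to $\beta$ have odd length, so $\psi(\beta)=k+2$. For a point $x_{\varepsilon l}$ assigned to $w$, with other endpoint $w'$, put $b_{\varepsilon l}=\psi(w)-\psi(w')$. Define
$$\eta=\frac{k+2-\lambda}{2k+5},\qquad \phi=(1-\eta)\Big(2\sum_v\psi(v)e_v+\sum_{\varepsilon\in\mathcal D}\sum_{l\le J}b_{\varepsilon l}e_{\varepsilon l}\Big).$$

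The offset of that point is $y=(e_{w'}-e_w)/2+e_{\varepsilon l}$. If $\varepsilon\in\mathcal D$, then $\phi\cdot y=0$. Otherwise,
$$|\phi\cdot y|=(1-\eta)|\psi(w')-\psi(w)|\le1-\eta.$$
Also $\phi\cdot(e_\beta-e_\alpha)=2(1-\eta)(k+2)>2\lambda+\eta$. Thus (5) holds with $B=(k+2)^2(4M+krJ)$.

Take $J=\lfloor c_\lambda d/\log^2(Md)\rfloor$, so that $n_0\le M^2d$. If $c_\lambda$ is small and $C_\lambda$ is large, then $J\ge1$ and the dimension condition of Lemma 3 holds. This proves (a).

(b) Let $T'=\max\{1,\lfloor T/2\rfloor\}$. Use $\lfloor M/(2T')\rfloor$ disjoint copies of the complete bipartite graph with $T'$ vertices on each side. Then $|\mathcal E|\ge MT/12$. In each copy, give the red vertices the types $1,\dots,T'$ and the blue vertices the types $T'+1,\dots,2T'$. If $T=1$, give all vertices type 1.

Take $\theta=1$. The offset of a point is now $e_{w'}+e_{\varepsilon l}$, where $w'$ is the endpoint to which it is not assigned.

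Given $\alpha$ and $\beta$, let $\varepsilon$ be the unique edge joining $\beta$ to a red vertex of the same type as $\alpha$. Put
$$\phi=3\lambda\Big(e_\beta-\sum_l e_{\varepsilon l}\Big),$$
where the sum is over the points of $\varepsilon$ assigned to its red endpoint. This vector is orthogonal to the offsets of all points assigned to blue vertices. It is also orthogonal to the offsets of points assigned to red vertices of the type of $\alpha$, since such an offset contains $e_\beta$ exactly when its point lies on $\varepsilon$.

So (5) holds with $\eta=1/2$ and $B=18\lambda^2J$. Apply Lemma 3 with $J=\lfloor cd/(\lambda^2\log(Md))\rfloor$. □

EXAMPLE 2 (Cont.). Theorem 1 and part (a) give the table in Section 1. The hard examples have no noise, so the difficulty lies entirely in the unknown norm. When $\lambda$ is of order $\log M$, the factor $M^{1/k}$ is bounded. Theorem 1 and part (b), under its dimension condition, then give sample size $dMT$ up to logarithms. Passing from one global norm to fully local norms therefore raises the cost from $dM$ to $dM^2$.

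## 6. Ridge expansions for log-concave predictors.

In [17], ridge approximation is offered as an alternative to distance-based methods. The examples there use uniform predictors on a ball or a cube. For these, and for all log-concave predictors, we show that a useful norm always yields a ridge approximation.

Let $\kappa_d^2$ be the supremum of the Poincaré constants of isotropic log-concave laws on $\mathbf R^d$. Then $1\le\kappa_d\le C\sqrt{\log(2d)}$ by [18], and the recent preprint [4] presents a proof that $\kappa_d\le C$. We use two facts.

- Under an isotropic log-concave law, a 1-Lipschitz function deviates from its median by more than $u$ with probability at most $2e^{-cu/\kappa_d}$ [11].
- Every isotropic log-concave density on $\mathbf R^q$ is bounded by $C_0^q$, where $C_0\ge1$ is absolute [19].

THEOREM 3. *Let $P$ have a log-concave density, and let $|f|\le1$. Suppose that a shape $K$ satisfies $P(y+K)\ge p>0$ for some $y$, and that $|f(x)-f(x')|\le\omega$ whenever $x-x'\in K$. Let $0<\delta<1$ and $L=\log(e/(p\delta))$. Then there is a mixture of sinusoids*
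$$F(x)=\int\cos(a\cdot x+b)\,d\mu(a,b),$$
*with $\mu$ a positive measure of mass at most $p^{-1/2}$, such that*
$$\|f-F\|_P\le C\kappa_dL^2\omega+2\sqrt\delta.$$

PROOF. After an affine change of variables, $P$ is isotropic. Let $\|\cdot\|$ have unit ball $K$, and let $K^\circ$ be the dual ball. Put $t=12C_0L$.

We use the classical maximal volume device. Choose $q\ge0$ and $a_1,\dots,a_q\in K^\circ$ to maximize $V/t^q$, where $V$ is the $q$-dimensional volume of their parallelepiped, and $V=1$ if $q=0$. Let $\Pi$ be the orthogonal projection onto their span. Write any $a\in K^\circ$ as $\sum_ju_ja_j+a'$, with $\Pi a'=0$. Maximality has three consequences:

- exchanging $a_j$ for $a$ shows that $|u_j|\le1$;
- adjoining $a$ shows that $|a'|\le t$;
- deleting $a_j$ shows that its distance from the span of the others is at least $t$.

The density bound for $\Pi X$ gives $p\le(2C_0)^q/V$. Since $V\ge t^q$, it follows that $q\le L$.

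The seminorm $g(x)=\sup_{a\in K^\circ}a'\cdot x$ is $t$-Lipschitz and satisfies
$$g(x)\le(q+1)\|x\|,\qquad \|x\|\le\sum_j|a_j\cdot x|+g(x).\tag{6}$$
In particular, $g(X-y)\le q+1$ with probability at least $p$. Also $E|\Pi X|^2=q$. By concentration, there is a set $G$ of probability at least $1-\delta$ on which
$$g(x-y)\le C\kappa_dL^2\qquad\text{and}\qquad|\Pi x|\le R:=C\kappa_dL.$$

Put $s=12C_0R$ and $Hx=(a_j\cdot x)_{j\le q}$. Let $\mathcal N$ consist of those $\nu\in\mathbf Z^q$ for which some $x_\nu\in G$ satisfies $|Hx_\nu/s-\nu|_\infty<1$.

The basis of the span dual to $(a_j)$ consists of vectors of length at most $1/t$. Hence the unit cubes centered at the points of $\mathcal N$ lie in the image under $H$ of a $q$-dimensional ball of radius $R/s+2q/t\le1/(4C_0)$. Comparing volumes gives
$$|\mathcal N|\le V(2C_0)^{-q}\le1/p.$$

With $\Lambda(u)=(1-|u|)_+$, define
$$F(x)=\sum_{\nu\in\mathcal N}f(x_\nu)\prod_{j\le q}\Lambda(a_j\cdot x/s-\nu_j).$$
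Then $|F|\le1$. For $x\in G$ the weights sum to one. By (6), each $x_\nu$ with positive weight satisfies $\|x-x_\nu\|\le2sq+C\kappa_dL^2\le C\kappa_dL^2$. Subdividing the segment from $x$ to $x_\nu$ gives $|f-F|\le C\kappa_dL^2\omega$ on $G$. This proves the error bound.

Finally, $\Lambda$ is the characteristic function of a probability law $\pi$, so
$$F(x)=\int e^{i\xi\cdot Hx/s}\Big(\sum_{\nu\in\mathcal N}f(x_\nu)e^{-i\nu\cdot\xi}\Big)\,d\pi^{\otimes q}(\xi).$$
Since $\Lambda$ vanishes at the nonzero integers, the functions $e^{-i\nu\cdot\xi}$ are orthonormal for $\pi^{\otimes q}$. The sum in parentheses therefore has $L_1$ norm at most $|\mathcal N|^{1/2}\le p^{-1/2}$. Taking real parts gives the representation. □

Now run the relaxed greedy algorithm of [3], [16] over sinusoids of amplitude at most $p^{-1/2}$. For a dictionary bounded in norm by $b$, its squared error after $N$ steps exceeds the squared distance to the convex hull by at most $Cb^2/N$ [22]. Under the assumptions of Theorem 3 this gives, in the nonsampling case,
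$$\|f-f_N\|_P^2\le C\big(\kappa_d^2L^4\omega^2+\delta+1/(pN)\big).$$
The algorithm uses no knowledge of $K$.

## 7. Conclusions.

For local averaging, greedily chosen slabs can replace any norm under any predictor distribution. In the ranges covered by Theorem 2, the resulting sample sizes are optimal up to logarithms.

Our risk is averaged over the query point. Under (2) alone this is unavoidable, even for $M=2$ and $T=1$. If the predictors in the plane are concentrated at $(\pm1,0)$ with opposite labels, thin ellipses can place the query $(0,1)$ in either ball, and the data cannot tell which.

Two questions remain open. The first is the correct exponent for fixed $\lambda$ when $d$ is much smaller than $M$. The second is computational. The greedy algorithm of Section 4 uses the unknown norm and serves only to prove that a good fit exists, while (3) is an exhaustive search. Can the rate of Theorem 1 be attained from the data by optimizing one direction at a time?

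## REFERENCES

[1] ALON, N. and SMORODINSKY, S. (2025). Extended VC-dimension, and Radon and Tverberg type theorems for unions of convex sets. Preprint.

[2] ALTHÖFER, I., DAS, G., DOBKIN, D., JOSEPH, D. and SOARES, J. (1993). On sparse spanners of weighted graphs. *Discrete Comput. Geom.* **9** 81–100.

[3] BARRON, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* **39** 930–945.

[4] BIZEUL, P., KLARTAG, B. and LEHEC, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[5] BOTTOU, L. and VAPNIK, V. (1992). Local learning algorithms. *Neural Computation* **4** 888–900.

[6] BRESSAN, M., CESA-BIANCHI, N., LATTANZI, S. and PAUDICE, A. (2021). On margin-based cluster recovery with oracle queries. *Adv. Neural Inf. Process. Syst.* **34**.

[7] CONLON, D., JANZER, O. and LEE, J. (2021). More on the extremal number of subdivisions. *Combinatorica* **41** 465–494.

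[8] DE, A., NADIMPALLI, S., O'DONNELL, R. and SERVEDIO, R. A. (2024). Sparsifying suprema of Gaussian processes. arXiv:2411.14664.

[9] FAUDREE, R. J. and SIMONOVITS, M. (1983). On a class of degenerate extremal graph problems. *Combinatorica* **3** 83–93.

[10] GOTTLIEB, L.-A., KONTOROVICH, A. and KRAUTHGAMER, R. (2017). Efficient regression in metric spaces via approximate Lipschitz extension. *IEEE Trans. Inform. Theory* **63** 4838–4849.

[11] GROMOV, M. and MILMAN, V. D. (1983). A topological application of the isoperimetric inequality. *Amer. J. Math.* **105** 843–854.

[12] GYÖRFI, L., KOHLER, M., KRZYŻAK, A. and WALK, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

[13] HASTIE, T. and TIBSHIRANI, R. (1996). Discriminant adaptive nearest neighbor classification. *IEEE Trans. Pattern Anal. Mach. Intell.* **18** 607–616.

[14] HATKO, S. (2015). k-nearest neighbour classification of datasets with a family of distances. arXiv:1512.00001.

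[15] JOHNSON, W. B. and LINDENSTRAUSS, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* **26** 189–206.

[16] JONES, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.* **20** 608–613.

[17] JONES, L. K. (2000). Local greedy approximation for nonlinear regression and neural network training. *Ann. Statist.* **28** 1379–1389.

[18] KLARTAG, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica.* arXiv:2303.14938.

[19] KLARTAG, B. and LEHEC, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* **35**.

[20] KULKARNI, S. R. and POSNER, S. E. (1995). Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Trans. Inform. Theory* **41** 1028–1039.

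[21] KUZBORSKIJ, I. and CESA-BIANCHI, N. (2017). Nonparametric online regression while learning the metric. *Adv. Neural Inf. Process. Syst.* **30**.

[22] LEE, W. S., BARTLETT, P. L. and WILLIAMSON, R. C. (1996). Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Trans. Inform. Theory* **42** 2118–2132.

[23] PITIS, S., CHAN, H., JAMALI, K. and BA, J. (2020). An inductive bias for distances: neural nets that respect the triangle inequality. arXiv:2002.05825.

[24] VERMA, N. and BRANSON, K. (2015). Sample complexity of learning Mahalanobis distance metrics. *Adv. Neural Inf. Process. Syst.* **28**.

[25] WARREN, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* **133** 167–178.

[26] WEINBERGER, K. Q. and SAUL, L. K. (2009). Distance metric learning for large margin nearest neighbor classification. *J. Mach. Learn. Res.* **10** 207–244.
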